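\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathptmx,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cand}{\mathrm{Cand}}
\newcommand{\Surv}{\mathrm{Surv}}
\newcommand{\Ext}{\textnormal{\textsc{Ext}}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\QP}{\mathrm{DTIME}(n^{O(\log n)})}
\providecommand{\keywords}[1]{\textbf{\textit{Index terms---}} #1}

\begin{document}

\title{Selection of Communicated Events in Decentralized Supervisory Control: A Sharp Threshold for Quasi-NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Communication of events between local supervisors can make a specification conditionally decomposable or coobservable. We determine how well these events can be selected in polynomial time. Consider two supervisors with $N$ events each. If $N^{\alpha}$ communicated events suffice, where $0<\alpha<1$, then the pigeonhole principle finds a solution in which each supervisor keeps about $N^{1-\alpha}$ events private. We prove that this exponent is optimal unless $\NP\subseteq\QP$. Under the same assumption, no polynomial-time algorithm always finds a solution cheaper than sending all events of one supervisor to the other, even if $N^{\delta}$ events are known to suffice for a fixed $\delta>0$. The proofs rest on a result of independent interest: for every $\delta>0$, it is NP-hard to approximate the minimum weight of a satisfying assignment of a monotone circuit with $N$ variables within $N^{1-\delta}$.

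  \keywords{Discrete-event systems, Decentralized supervisory control, Conditional decomposability, Sensor selection, Hardness of approximation}
\end{abstract}

\section{Introduction}
  In the framework of Ramadge and Wonham~\cite{RW87}, a supervisor keeps a finite automaton within a specification by disabling events. When the task is divided among several supervisors with different observations, a controllable specification is achievable exactly if it is coobservable~\cite{RW92}. If it is not, one may look for an achievable part of it, but the existence of a nonblocking solution is undecidable~\cite{Th05,Tr04}.

  Komenda and Masopust~\cite{KM17} avoid this obstacle by communication. They extend the local alphabets until the specification becomes conditionally decomposable, and then compute each supervisor separately. A suitable extension always exists, since one supervisor can be told everything. That choice, however, turns the problem into a centralized one. The value of the method thus depends on finding a small extension, and Komenda and Masopust leave open how to do so efficiently.

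  An extension can be computed in polynomial time~\cite{KMS12}, and a reduction from set cover shows that finding a smallest one is NP-hard~\cite{KMS15}. The selection of sensors for one supervisor is NP-hard as well~\cite{YL02}. Rohloff, Khuller and Kortsarz~\cite{RKK06} related it to colored cuts in directed graphs. They excluded the approximation ratio $2^{\log^{1-\delta}s}$ on instances of size $s$, unless NP has quasi-polynomial algorithms. Rohloff and van Schuppen~\cite{RS05} studied the corresponding problem for communicated events and coobservability. These results leave room for an algorithm whose ratio is, say, the square root of the number of events.

  We show that there is no such algorithm unless $\NP\subseteq\QP$. Suppose that two supervisors have $N$ events each, and that communicating $N^\alpha$ events suffices. We ask for a solution in which neither supervisor sees everything and at least $N^\beta$ events are not communicated. For rational $0<\alpha,\beta<1$, this problem is polynomial if $\alpha+\beta\le1$. If $\alpha+\beta>1$, it is NP-hard under reductions running in time $n^{O(\log n)}$ (Theorem~\ref{main}). The threshold is the same for conditional decomposability and for coobservability. Under the above assumption, the ratio $N^{1-\delta}$ is therefore out of reach (Corollary~\ref{cor}), and a similar result holds for sensor selection (Theorem~\ref{sensors}). In terms of the size $s$ of the instance, conditional decomposability admits the ratio $O(s^3)$, whereas the Exponential Time Hypothesis excludes every ratio $s^{o(1)}$ (Theorem~\ref{size}).

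  The main step concerns the minimum monotone satisfying assignment problem~\cite{ABMP01}. Its known NP-hardness factors come from probabilistically checkable proofs and are subpolynomial~\cite{DS04,DHK15}. Polynomial factors were obtained from a conjecture on planted dense subgraphs~\cite{CNW16}. Umans~\cite{Um99} proved polynomial factors for circuits that compute a monotone function but may contain negations. Such circuits do not help here, because feasibility of an extension is a cut condition, in which negation is not available. We prove that the factor $N^{1-\delta}$ is NP-hard for circuits with $N$ variables that have only AND and OR gates and logarithmic depth (Theorem~\ref{circuits}). To our knowledge, no polynomial factor was known to be NP-hard for circuits without negations.

  Our proof uses no probabilistically checkable proofs, but it borrows several ideas. Encoding a witness by its neighborhood in a disperser is due to Umans~\cite{Um99}. Our encoding uses a variant of the folded Reed--Solomon codes of Guruswami and Rudra~\cite{GR08}, together with their root-counting argument; see also~\cite{GUV09}. Decoding the two halves of a word recursively and filtering the pairs is a technique of Ngo, Porat and Rudra~\cite{NPR11} from group testing. Hashing was used for the parameterized inapproximability of monotone circuits by Marx~\cite{Ma13}. What we add is a way to carry out the whole recursive decoding by a monotone circuit of polynomial size.

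\section{Preliminaries}
  We use the standard notation of discrete-event systems~\cite{CL08}. The empty word is $\eps$, and $\overline{K}$ is the set of prefixes of words of $K$. A {\em generator\/} $G$ is a deterministic finite automaton with a partial transition function. Its generated and marked languages are $L(G)$ and $L_m(G)$. Input languages are always given by generators. For $B\subseteq A$, the {\em projection\/} $P_B\colon A^*\to B^*$ erases the events outside $B$.

\subsection{Decentralized Control and Communication}
  Let $K\subseteq L=\overline L\subseteq A^*$ be a specification and a plant language, and let $A_c\subseteq A$ be the controllable events. Then $K$ is {\em controllable\/} if $\overline K(A\setminus A_c)\cap L\subseteq\overline K$. Suppose that supervisor $i$ observes $A_{o,i}$ and controls $A_{c,i}$, where $\bigcup_i A_{c,i}=A_c$. Then $K$ is {\em coobservable\/} if, whenever $w\in\overline K$, $e\in A_c$ and $we\in L\setminus\overline K$, there is $i$ with $e\in A_{c,i}$ such that no word $w'$ satisfies both $P_{A_{o,i}}(w')=P_{A_{o,i}}(w)$ and $w'e\in\overline K$. For a single supervisor observing $A_o$, this property is called {\em observability}. It is implied by {\em normality}, which means that $\overline K=P_{A_o}^{-1}P_{A_o}(\overline K)\cap L$.

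  An {\em instance\/} consists of $K$, $L$, $A_c$, and a partition of $A$ into local alphabets $A_1$ and $A_2$ with $|A_1|=|A_2|=N\ge2$. An {\em extension\/} is a set $\Sigma\subseteq A$ of communicated events. Supervisor $i$ then observes $A_{o,i}=A_i\cup\Sigma$, and we write $P_{i+\Sigma}$ for the corresponding projection. This covers separate extensions for the two supervisors, since any alphabets $B_i$ with $A_i\subseteq B_i\subseteq A$ arise from $\Sigma=B_1\cap B_2$. Events outside $\Sigma$ are {\em private}. An extension is {\em centralizing\/} if it contains $A_1$ or $A_2$.

  We consider three requirements on $\Sigma$:
  \begin{itemize}
    \item[(D)] $K$ is {\em conditionally decomposable}, that is, $K=P_{1+\Sigma}^{-1}P_{1+\Sigma}(K)\cap P_{2+\Sigma}^{-1}P_{2+\Sigma}(K)$;
    \item[(C1)] $K$ is coobservable with $A_{c,i}=A_i\cap A_c$;
    \item[(C2)] $K$ is coobservable with $A_{c,i}=(A_i\cup\Sigma)\cap A_c$.
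  \end{itemize}
  The last one follows the convention of~\cite{KM17} that a supervisor may disable any controllable event it observes. We fix one of the requirements and call the extensions that satisfy it {\em feasible}. Unless stated otherwise, the results hold for each of the three choices. It is immediate from the definitions that a superset of a feasible extension is feasible. Feasibility can be tested in polynomial time, see~\cite{KMS12} for (D) and~\cite{RWi95} for coobservability with two supervisors. An algorithm has {\em ratio\/} $\rho$ if it returns a feasible extension at most $\rho$ times larger than a smallest one, whenever one exists.

\subsection{Circuits and Complexity}
  A {\em monotone circuit\/} over a finite set $V$ has variables $x_v$, $v\in V$, and AND and OR gates of unbounded fan-in. It has no negations and no constants. Its size is the number of wires. It {\em accepts\/} a set $X\subseteq V$ if it evaluates to true when exactly the variables $x_v$ with $v\in X$ are true. A {\em monotone formula\/} is a monotone circuit whose gates form a tree and have fan-in two.

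  A problem is {\em quasi-NP-hard\/} if 3SAT with $n$ variables reduces to it in deterministic time $n^{O(\log n)}$. Such a problem has no polynomial-time algorithm unless $\NP\subseteq\QP$. The {\em Exponential Time Hypothesis\/} (ETH)~\cite{IP01} is the stronger assumption that, for some $\lambda>0$, 3SAT cannot be solved in time $O(2^{\lambda n})$. Clauses are not repeated, so there are $O(n^3)$ of them. We add unused variables whenever $n$ has to be large or of a special form.

\section{Main Idea of the Approach}
  We begin with an algorithm that uses nothing about the specification except the feasibility test.

  \begin{proposition}\label{pigeon}
    Let $k<N$. If some feasible extension has at most $k$ events, then $k+1$ feasibility tests find a feasible extension that leaves $\lfloor N/(k+1)\rfloor$ events of each supervisor private.
  \end{proposition}
  \begin{proof}
    Choose pairwise disjoint sets $B_0,\ldots,B_k$, each with $\lfloor N/(k+1)\rfloor$ events of $A_1$ and as many of $A_2$. A feasible extension with at most $k$ events is disjoint from some $B_j$. Hence $A\setminus B_j$ is feasible.
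  \end{proof}

  To ask whether one can do better, we define the promise problem $\Ext(\alpha,\beta)$ for rational numbers $0<\alpha,\beta<1$. The task is to distinguish the following two kinds of instances.
  \begin{itemize}
    \item[] \textsc{Yes:} Some feasible extension has at most $N^\alpha$ events.
    \item[] \textsc{No:} Every feasible extension is centralizing or leaves fewer than $N^\beta$ events of $A$ private.
  \end{itemize}
  In a \textsc{No} instance, every feasible extension has at least $N$ events.

  The hardness proof encodes each truth assignment $w$ by a small subset $E(w)$ of a set $V$. The encoding has the property that even a very large set $X\subseteq V$ contains $E(w)$ for only polynomially many $w$. We would like a monotone circuit to find these assignments and to test whether one of them satisfies a given formula. The difficulty is that a monotone circuit tends to confuse them. If it learns that one assignment has a one at some position and another has a zero there, then it regards both literals as true.

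  We keep the assignments apart by giving them short names, computed by a hash function, and by storing all information about an assignment under its name. The circuit cannot recognize a hash function without collisions, but it does not have to. A collision only makes more gates true, and so it never causes a correct witness to be rejected. We therefore take the conjunction over all hash functions of a small family. One collision-free member is enough to reject a false witness.

  Section~\ref{sec:circuits} carries this out. The resulting circuit has logarithmic depth, and hence it unfolds into a formula of quasi-polynomial size. Section~\ref{sec:ext} turns the formula into a specification.

\section{Satisfying Assignments of Monotone Circuits}\label{sec:circuits}
  Fix integers $2\le d<m$ and put $r=m(d+1)$. The constants hidden in the $O$-notation of this section depend only on $d$ and $m$. Let $n\ge 2$, let $q>(rn)^r$ be a prime, and let $V=\F_q^m$.

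\subsection{Encoding of Assignments}
  We read a vector $c\in\F_q^r$ as a tuple $(c_0,\ldots,c_d)$ of points of $V$. It determines the affine subspace
  \[
    \langle c\rangle=\{c_0+\lambda_1c_1+\cdots+\lambda_dc_d \mid \lambda_1,\ldots,\lambda_d\in\F_q\}\subseteq V.
  \]
  For an assignment $w=(w_0,\ldots,w_{n-1})\in\{0,1\}^n$, let $f_w(T)=\sum_j w_jT^j$. For $y\in\F_q$, define
  \[
    \pi_y(w)=\bigl(f_w(y),f_w(y+1),\ldots,f_w(y+r-1)\bigr)\in\F_q^r,
    \qquad\text{and let}\qquad
    E(w)=\bigcup_{y\in\F_q}\langle\pi_y(w)\rangle .
  \]
  Clearly, $|E(w)|\le q^{d+1}$. The next lemma is proved in the appendix.

  \begin{lemma}\label{few}
    If $X\subseteq V$ and $|V\setminus X|\ge q^{m-d+1}$, then fewer than $q^r$ assignments $w$ satisfy $E(w)\subseteq X$.
  \end{lemma}

\subsection{Construction of the Circuit}
  The parameter $t$ below trades depth against size. We use $t=n$ for the main result and a constant $t$ for Theorem~\ref{size}.

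  \begin{lemma}\label{construction}
    Let $\varphi$ be a 3-CNF formula with $n$ variables, let $t\ge2$ be a power of two that divides $n$, and assume in addition that $q>2^{n/t}$. In time $q^{O(1)}$, one can construct a monotone circuit $C$ over $V$ of depth $O(\log t)$ such that:
    \begin{enumerate}
      \item if $\varphi$ is satisfiable, then $C$ accepts a set with at most $2tq^{d+1}$ elements;
      \item if $\varphi$ is unsatisfiable, then every set $X$ accepted by $C$ has $|V\setminus X|<q^{m-d+1}$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    We allow constants in the circuit and remove them at the end.

    \medskip\noindent{\em The decoding procedure.}
    Halve the interval $J=\{0,\ldots,n-1\}$ repeatedly, to obtain a complete binary tree of intervals with $t$ leaves of length $n/t$. For a node $I$, let $W_I$ be the set of assignments that are zero outside $I$. If $I$ has children $I_0$ and $I_1$, then $W_I$ consists of the sums $u_0+u_1$ with $u_0\in W_{I_0}$ and $u_1\in W_{I_1}$. Given $X\subseteq V$, define the {\em candidates\/} and the {\em survivors\/} at $I$ by
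    \begin{align*}
      \Cand_I&=\begin{cases}
        W_I & \text{if $I$ is a leaf},\\
        \{u_0+u_1\mid u_0\in\Surv_{I_0},\ u_1\in\Surv_{I_1}\} & \text{otherwise},
      \end{cases}\\
      \Surv_I&=\{u\in\Cand_I\mid E(u)\subseteq X\}.
    \end{align*}

    \medskip\noindent{\em Names and probes.}
    Let $p$ be the least prime larger than $2n^2q^{4r}$. For $z\in\F_p$, let $h_z(u)\in\F_p$ be the value of $f_u$ at $z$, computed modulo $p$. We call $h_z(u)$ the {\em name\/} of $u$. A {\em probe\/} is one of the maps $\pi_y$ with $y\in\F_q$, or one of the maps $\tau_j(u)=(u_j,\ldots,u_j)\in\F_q^r$ with $j\in J$. Names and probes are additive on assignments with disjoint supports.

    \medskip\noindent{\em The gates.}
    For all $z,b\in\F_p$, all nodes $I$, all probes $\pi$, and all $c\in\F_q^r$, the circuit has two gates $g_z(I,b,\pi,c)$ and $\hat g_z(I,b,\pi,c)$. The first is meant to say that some candidate $u$ at $I$ has $h_z(u)=b$ and $\pi(u)=c$. The second is meant to say the same of a survivor.

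    If $I$ is a leaf, then $g_z(I,b,\pi,c)$ is a constant. It is true if and only if some $u\in W_I$ has $h_z(u)=b$ and $\pi(u)=c$. If $I$ is not a leaf, then
    \begin{equation}\label{merge}
      g_z(I,b,\pi,c)=\bigvee_{\substack{b_0+b_1=b\\ c'+c''=c}}
        \hat g_z(I_0,b_0,\pi,c')\wedge\hat g_z(I_1,b_1,\pi,c'').
    \end{equation}
    For every node $I$, let
    \begin{equation}\label{filter}
      \hat g_z(I,b,\pi,c)=g_z(I,b,\pi,c)\wedge
        \bigwedge_{y\in\F_q}\ \bigvee_{c'\in\F_q^r}
        \Bigl(g_z(I,b,\pi_y,c')\wedge\bigwedge_{v\in\langle c'\rangle}x_v\Bigr).
    \end{equation}
    We write a literal as a pair $(j,\sigma)$, which $w$ satisfies if $w_j=\sigma$. The output is
    \begin{equation}\label{output}
      C=\bigwedge_{z\in\F_p}\ \bigvee_{b\in\F_p}\ \bigwedge_{\text{clauses }\kappa\text{ of }\varphi}\
        \bigvee_{(j,\sigma)\in\kappa}\hat g_z\bigl(J,b,\tau_j,(\sigma,\ldots,\sigma)\bigr).
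    \end{equation}
    Every index ranges over $q^{O(1)}$ values. Each constant at a leaf is found by trying $2^{n/t}<q$ assignments. Each level of the tree adds a bounded number of layers. This proves the bounds on time and depth.

    \medskip\noindent{\em Claim.}
    Evaluate the circuit on $X$, and let $z\in\F_p$.
    \begin{itemize}
      \item[(a)] For every node $I$ and probe $\pi$, the gate $g_z(I,h_z(u),\pi,\pi(u))$ is true for all $u\in\Cand_I$, and the gate $\hat g_z(I,h_z(u),\pi,\pi(u))$ is true for all $u\in\Surv_I$.
      \item[(b)] If $h_z$ is injective on each of the sets $\Cand_I$, then no other gate $g_z(\cdot)$ or $\hat g_z(\cdot)$ is true.
    \end{itemize}
    We prove both parts by induction from the leaves. For $g_z$ at a leaf, they hold by definition. For $g_z$ at an inner node, they follow from~\eqref{merge}, additivity, and the corresponding statements for $\hat g_z$ at the children. It remains to pass from $g_z$ to $\hat g_z$ at a node $I$.

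    For (a), let $u\in\Surv_I$ and $b=h_z(u)$. The gate $g_z(I,b,\pi,\pi(u))$ is true. For each $y$, the term $c'=\pi_y(u)$ of~\eqref{filter} is true, since $\langle\pi_y(u)\rangle\subseteq E(u)\subseteq X$.

    For (b), suppose that $\hat g_z(I,b,\pi,c)$ is true. Then $g_z(I,b,\pi,c)$ is true, so some $u\in\Cand_I$ has $h_z(u)=b$ and $\pi(u)=c$. For each $y$, formula~\eqref{filter} gives $c'$ such that $\langle c'\rangle\subseteq X$ and $g_z(I,b,\pi_y,c')$ is true. Thus $c'=\pi_y(u')$ for some $u'\in\Cand_I$ with the name $b$. By injectivity, $u'=u$. Hence $\langle\pi_y(u)\rangle\subseteq X$ for all $y$, that is, $u\in\Surv_I$. This proves the claim.

    \medskip\noindent{\em Property 1.}
    Let $w$ satisfy $\varphi$, and let $w_I\in W_I$ agree with $w$ on $I$. Put $X=\bigcup_I E(w_I)$, where $I$ ranges over the $2t-1$ nodes. Then $|X|\le 2tq^{d+1}$, and $w_I\in\Surv_I$ for all $I$, by induction. In particular, $w\in\Surv_J$. By (a), the term $b=h_z(w)$ of~\eqref{output} is true for every $z$. So $C$ accepts $X$.

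    \medskip\noindent{\em Property 2.}
    Suppose that $C$ accepts a set $X$ with $|V\setminus X|\ge q^{m-d+1}$. We show that $\varphi$ is satisfiable. By Lemma~\ref{few}, $|\Surv_I|<q^r$ for all $I$. Hence $|\Cand_I|\le q^{2r}$ at inner nodes, and $|\Cand_I|=2^{n/t}<q$ at leaves. Note that these sets do not depend on $z$.

    Two different assignments have the same name for fewer than $n$ values of $z$, because the difference of their polynomials is nonzero modulo $p$ and has degree less than $n$. There are fewer than $2n$ nodes and at most $q^{4r}$ pairs of candidates at each. Since $p>2n^2q^{4r}$, some $h_z$ is injective on every $\Cand_I$.

    For this $z$, choose $b$ whose term in~\eqref{output} is true. By (b), every clause is satisfied by some member of $\Surv_J$ with the name $b$. There is at most one such member, so a single assignment satisfies all clauses.

    \medskip\noindent{\em Constants.}
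    Replace true by $\bigvee_{v\in V}x_v$ and false by $\bigwedge_{v\in V}x_v$. The new circuit rejects $\emptyset$, accepts $V$, and agrees with the old one on all other sets. The set used for Property~1 is nonempty, so both properties are preserved.
  \end{proof}

  \begin{theorem}\label{circuits}
    Let $0<\alpha,\beta<1$ be rational with $\alpha+\beta>1$. A 3-CNF formula $\varphi$ with $n$ variables can be transformed in polynomial time into a monotone circuit $C$ of depth $O(\log n)$ over a set $V$ with $|V|\ge n$ such that:
    \begin{enumerate}
      \item if $\varphi$ is satisfiable, then $C$ accepts a set with at most $|V|^\alpha$ elements;
      \item if $\varphi$ is unsatisfiable, then every set accepted by $C$ omits fewer than $|V|^\beta$ elements of $V$.
    \end{enumerate}
    In particular, for every $\delta>0$, it is NP-hard to approximate the least size of a set accepted by a monotone circuit over $V$ within the factor $|V|^{1-\delta}$.
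  \end{theorem}
  \begin{proof}
    Choose $m$ with $m(\alpha+\beta-1)\ge4$, and let $d=\lfloor\alpha m\rfloor-2$. Then $2\le d<m$, $d+2\le\alpha m$, and $m-d+1\le m-\alpha m+4\le\beta m$. We may assume that $n\ge2$ is a power of two. Apply Lemma~\ref{construction} with $t=n$ and with the least prime $q>(rn)^r$, which is polynomial in $n$. Since $2n<q$, we have $2tq^{d+1}\le q^{d+2}\le|V|^\alpha$. Moreover, $q^{m-d+1}\le|V|^\beta$.

    For the last statement, take $\alpha<\delta$ and $\beta=1-\alpha/2$. For large $n$, the optimum is at most $|V|^\alpha$ in the first case and at least $|V|/2$ in the second.
  \end{proof}

  The size of $C$ is polynomial in $|V|$. The problem is therefore also NP-hard to approximate within some fixed positive power of the size of the circuit.

\section{Computation of Extensions}\label{sec:ext}
  We now return to supervisory control. We first construct a specification from a formula, and then derive the main result and its variants.

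\subsection{Construction of the Specification}
  Let $F$ be a monotone formula over $V$, and let $0$, $1$ and $\#$ be new letters. We use the usual correspondence between formulas and series-parallel graphs. Define a finite nonempty language $R(F)$ by
  \[
    R(x_v)=\{v\},\qquad R(F'\vee F'')=R(F')R(F''),\qquad R(F'\wedge F'')=0R(F')\cup 1R(F'').
  \]
  Induction on $F$ shows that
  \begin{equation}\label{cut}
    F\text{ accepts }X\quad\text{if and only if}\quad\text{every word of }R(F)\text{ contains a letter of }X.
  \end{equation}
  The same induction gives a generator for $R(F)$ with $O(|F|)$ states, whose only marked state has no outgoing transitions. Write $R=R(F)$ and $Z=\{0,1\}^*$. Every word of $R$ contains a letter of $V$, so $R\cap Z=\emptyset$.

  Let $A_1$ and $A_2$ be disjoint copies of $V\cup\{0,1,\#\}$, so that $N=|V|+3$. A subscript $i$ denotes the copy of a letter, set or language in $A_i$. All events are controllable. Define
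  \[
    M_i=\#_iR_i\#_iA_{3-i}\ \cup\ \#_iZ_i\#_i,\qquad
    K=\overline{M_1\cup M_2},\qquad
    L=K\cup\bigcup_{i=1}^2\#_iZ_i\#_iA_{3-i}.
  \]
  In words, one site executes a word of $R$ or of $Z$. The other site may then execute one event, but only in the first case. Generators for $K$ and $L$ need only simulate the generator for $R$ and remember whether a letter of $V$ has occurred. They are computable in time polynomial in $|F|+|V|$.

  \begin{example}
    For $F=(x_a\vee x_b)\wedge x_c$, we have $R=\{0ab,1c\}$. Suppose that $a_1$, $b_1$ and some event $e\in A_2$ are private. The word $\#_10_1\#_1e$ is illegal. Supervisor~1 cannot distinguish it from the legal word $\#_10_1\#_1$, and supervisor~2 cannot distinguish it from the legal word $\#_10_1a_1b_1\#_1e$. Thus $K$ is not conditionally decomposable.\qed
  \end{example}

  \begin{lemma}\label{spec}
    The instance constructed from $F$ has the following properties.
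    \begin{enumerate}
      \item If $F$ accepts $X$, then $\Sigma=\bigcup_{i=1}^2(X_i\cup\{0_i,1_i,\#_i\})$ is feasible.
      \item If $\Sigma$ is feasible and not centralizing, then $F$ accepts $\{v\in V\mid v_i\in\Sigma\}$ for both $i=1$ and $i=2$.
    \end{enumerate}
  \end{lemma}
  \begin{proof}
    1. We first verify (D). Let $w\in A^*$ and $w',w''\in K$ satisfy $P_{1+\Sigma}(w)=P_{1+\Sigma}(w')$ and $P_{2+\Sigma}(w)=P_{2+\Sigma}(w'')$. We have to show that $w\in K$. The three words have the same projection to $\Sigma$, and every nonempty word of $K$ begins with $\#_1$ or $\#_2$. If this projection is empty, then $w'=w''=\eps$, and hence $w=\eps$. Otherwise we may assume, by symmetry, that $w',w''\in\overline{M_1}$.

    Write $w'=u'e'$ and $w''=u''e''$ with $u',u''\in A_1^*$ and $e',e''\in A_2\cup\{\eps\}$. Then $P_{A_1}(w)=u'$, $P_{A_2}(w)=e''$, and $P_\Sigma(u')=P_\Sigma(u'')$. If $e''=\eps$, then $w=u'\in K$. If $e''\ne\eps$, then $u''\in\#_1R_1\#_1$. By~\eqref{cut}, $u''$ contains a letter of $X_1$, and it contains $\#_1$ twice. The same then holds for $u'$, and therefore $u'\in\#_1R_1\#_1$. The event $e''$ follows the second $\#_1$ in $w''$. It does so in $w$ too, because $P_{2+\Sigma}$ preserves both events. Hence $w=u'e''\in K$.

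    Next we verify (C1), which implies (C2). Let $w\in K$ and $we\in L\setminus K$. By symmetry, $w\in\#_1Z_1\#_1$ and $e\in A_2$, so supervisor~2 controls $e$. Suppose that $P_{2+\Sigma}(w')=P_{2+\Sigma}(w)$ and $w'e\in K$. Then $w'$ begins with $\#_1$, and since $e\in A_2$, we have $w'\in\#_1R_1\#_1$. Thus $w'$ contains a letter of $X_1\subseteq\Sigma$. The word $w$ contains none, a contradiction.

    2. Suppose that $F$ rejects $\{v\mid v_1\in\Sigma\}$; the other case is symmetric. By~\eqref{cut}, some $u\in R_1$ contains no letter of $V_1\cap\Sigma$. Let $u'\in Z_1$ be obtained from $u$ by erasing the letters of $V_1$. Since $\Sigma$ is not centralizing, there is $e\in A_2\setminus\Sigma$. For $w=\#_1u'\#_1$, we have
    \[
      w\in K,\qquad we\in L\setminus K,\qquad \#_1u\#_1e\in K,\qquad P_{2+\Sigma}(w)=P_{2+\Sigma}(\#_1u\#_1).
    \]
    Since also $P_{1+\Sigma}(we)=P_{1+\Sigma}(w)$, the word $we$ violates (D). It violates (C1) and (C2) as well, because only supervisor~2 controls $e$.
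  \end{proof}

\subsection{Main Result}
  \begin{theorem}\label{main}
    Let $0<\alpha,\beta<1$ be rational, and let feasibility be defined by any one of {\rm (D)}, {\rm (C1)} and {\rm (C2)}.
    \begin{enumerate}
      \item If $\alpha+\beta\le1$, then $\Ext(\alpha,\beta)$ is solvable in polynomial time.
      \item If $\alpha+\beta>1$, then $\Ext(\alpha,\beta)$ is quasi-NP-hard, even if $K$ is prefix-closed and all events are controllable.
    \end{enumerate}
  \end{theorem}
  \begin{proof}
    1. Run the tests of Proposition~\ref{pigeon} with $k=\lfloor N^\alpha\rfloor$. On a \textsc{Yes} instance, one of them succeeds. The tested extensions are not centralizing, and each leaves $2\lfloor N/(k+1)\rfloor=(2-o(1))N^{1-\alpha}$ events private. For large $N$, this is at least $N^\beta$, so no test succeeds on a \textsc{No} instance. For the finitely many remaining values of $N$, test all extensions.

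    2. Choose rational $0<\alpha'<\alpha$ and $0<\beta'<\beta$ with $\alpha'+\beta'>1$. Given $\varphi$, construct the circuit of Theorem~\ref{circuits} for $\alpha'$ and $\beta'$. A circuit of size $S$ and depth $D$ unfolds into an equivalent formula with at most $S^D$ leaves. We thus obtain a monotone formula $F$, and the corresponding instance, in time $n^{O(\log n)}$.

    Now apply Lemma~\ref{spec}. If $\varphi$ is satisfiable, then some feasible extension has at most $2(|V|^{\alpha'}+3)$ events. If $\varphi$ is unsatisfiable, then every feasible extension that is not centralizing leaves fewer than $2(|V|^{\beta'}+3)$ events private. For large $n$, these two numbers are at most $N^\alpha$ and $N^\beta$, respectively.
  \end{proof}

  \begin{corollary}\label{cor}
    Assume that $\NP\not\subseteq\QP$, and let $0<\delta<1$. No polynomial-time algorithm finds a feasible extension with fewer than $N$ events on all instances that have one with at most $N^\delta$ events. Moreover, no polynomial-time algorithm has ratio $N^{1-\delta}$.
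  \end{corollary}
  \begin{proof}
    Take a rational $0<\alpha<\delta$ and $\beta=1-\alpha/2$. On a \textsc{Yes} instance of $\Ext(\alpha,\beta)$, either algorithm would return a feasible extension with fewer than $N$ events. A \textsc{No} instance has no such extension. Checking the output would thus solve $\Ext(\alpha,\beta)$ in polynomial time.
  \end{proof}

  For (D) and (C2), the ratio $N$ is trivial: return the empty extension if it is feasible, and $A_1$ otherwise.

\subsection{Dependence on the Size of the Instance}
  So far, we have measured the ratio by the number of events. We now measure it by the length $s$ of the encoding of the instance.

  \begin{theorem}\label{size}\mbox{}
    \begin{enumerate}
      \item For {\rm (D)}, there is a polynomial-time algorithm with ratio $O(s^3)$.
      \item Assume ETH. For each of {\rm (D)}, {\rm (C1)} and {\rm (C2)} and every $k\ge1$, there is $\delta>0$ such that no algorithm running in time $O(s^k)$ has ratio $O(s^\delta)$. In particular, no polynomial-time algorithm has ratio $s^{o(1)}$.
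    \end{enumerate}
  \end{theorem}
  \begin{proof}
    1. Complete the generator for $K$ by an unmarked sink, and take three copies numbered $0$, $1$ and $2$. Define a directed graph on the triples of states. Each event $e\in A_i$ gives three edges from every triple. An unlabeled edge executes $e$ in all copies. An edge labeled $e$ executes it in copies $0$ and $i$. Another edge labeled $e$ executes it in copy $3-i$ only. Call a path {\em bad\/} if it leads from the initial triple to a triple in which copies $1$ and $2$ are marked and copy $0$ is not.

    The words $w_0,w_1,w_2$ executed along a path without labels in $\Sigma$ satisfy $P_{i+\Sigma}(w_0)=P_{i+\Sigma}(w_i)$ for $i=1,2$. Conversely, any three such words are executed along such a path: follow $w_0$, and insert the events of $w_i$ outside $A_i\cup\Sigma$ by edges of the third kind. Hence $\Sigma$ is feasible if and only if every bad path has a label in $\Sigma$.

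    Start with $\Sigma=\emptyset$. While there is a simple bad path without labels in $\Sigma$, add all its labels to $\Sigma$. Each round adds $O(s^3)$ events. The sets added in different rounds are disjoint, and every feasible extension meets each of them. The number of rounds is therefore at most the optimum.

    2. Fix $d=2$, $m=5$, and a power of two $t\ge2$ to be chosen later. Let $n$ be a large multiple of $t$, and let $q$ be a prime with $2^{n/t}<q\le2^{n/t+1}$. Then $q>(rn)^r$, so Lemma~\ref{construction} applies. Unfold the circuit and construct the instance of Lemma~\ref{spec}. Both the time needed and the size $s$ are at most $q^{\gamma\log t}$, for an absolute constant $\gamma$.

    If $\varphi$ is satisfiable, then the optimum is at most $4tq^3+6\le q^4$. If it is not, then a feasible extension is centralizing or leaves fewer than $2(q^4+3)\le N$ events private, so the optimum is at least $N>q^5$. Put $\delta=1/(2\gamma\log t)$. An algorithm with ratio $O(s^\delta)=O(\sqrt q)$ distinguishes the two cases for large $n$. If it runs in time $O(s^k)$, then 3SAT is solvable in time $O(2^{k\gamma n(\log t)/t})$. For $t$ large enough in terms of $k$, this contradicts ETH.
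  \end{proof}

\subsection{Sensors and Actuators}
  The same gap appears in two selection problems for a single supervisor.

  \begin{theorem}\label{sensors}
    Let $0<\alpha,\beta<1$ be rational with $\alpha+\beta>1$. Given a plant language $L\subseteq A^*$, a set $A_c$, and a nonempty controllable specification $K\subseteq L$, it is quasi-NP-hard to distinguish the following cases:
    \begin{enumerate}
      \item $K$ is normal, and hence observable, for some $A_o$ with $|A_o|\le|A|^\alpha$;
      \item $K$ has no nonempty controllable and observable sublanguage for any $A_o$ with $|A\setminus A_o|\ge|A|^\beta$.
    \end{enumerate}
  \end{theorem}
  \begin{proof}
    Take $F$ as in the proof of Theorem~\ref{main}. Let $A=V\cup\{0,1,\#,a,b\}$ with new events $a$ and $b$, and put
    \[
      A_c=\{a,b\},\qquad K=R\#a\cup Z\#b,\qquad L=\overline{(R\cup Z)\#\{a,b\}}.
    \]
    Then $L\setminus\overline K=R\#b\cup Z\#a$, so $K$ is controllable.

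    If $F$ accepts $X$, let $A_o=X\cup\{0,1,\#,a,b\}$. By~\eqref{cut}, a word of $L$ is outside $\overline K$ exactly if it contains $b$ and a letter of $X$, or contains $a$ and no letter of $X$. This depends only on its projection, so $K$ is normal.

    Suppose now that $F$ rejects $A_o\cap V$. The prefix closure of a nonempty controllable sublanguage of $K$ contains $(R\cup Z)\#$, so this sublanguage is $K$ itself. By~\eqref{cut}, there are $u\in R$ and $u'\in Z$ with the same projection to $A_o$. Since $u\#a\in K$ and $u'\#a\in L\setminus\overline K$, the language $K$ is not observable.

    It remains to note that $|V|^{\alpha'}+5\le|A|^\alpha$ and $|V|^{\beta'}+5\le|A|^\beta$ for large $n$.
  \end{proof}

  For actuators, the circuit need not be unfolded, and the reduction is polynomial. Let $G$ be a generator with controllable events $A_c$, and let $V\subseteq A\setminus A_c$ be the events for which an actuator may be installed. Call $X\subseteq V$ {\em sufficient\/} if $L_m(G)$ has a nonempty sublanguage that is controllable with respect to $L(G)$ when the controllable events are $A_c\cup X$.

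  \begin{theorem}
    Let $0<\alpha,\beta<1$ be rational with $\alpha+\beta>1$. It is NP-hard to distinguish whether some sufficient set has at most $|V|^\alpha$ events, or every sufficient set omits fewer than $|V|^\beta$ events of $V$.
  \end{theorem}
  \begin{proof}
    Convert the circuit of Theorem~\ref{circuits} to fan-in two. The states of $G$ are its gates and variables, together with two sinks. The initial state is the output gate, and the only marked state is the first sink. An AND gate leads to its two inputs by the uncontrollable events $0$ and $1$. An OR gate leads to its two inputs by the events of $A_c=\{a,b\}$. A variable $x_v$ leads to the first sink by $\#$ and to the second by $v$.

    Fix $X$, and call a state good if $X$ is sufficient when $G$ starts there. A variable $x_v$ is good exactly if $v\in X$. An AND gate is good exactly if both its inputs are, and an OR gate exactly if one of them is. So $X$ is sufficient if and only if the circuit accepts it.
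  \end{proof}

\section{Conclusion}
  Unless $\NP\subseteq\QP$, the pigeonhole algorithm has the best possible exponent among polynomial-time procedures that select the events communicated between two supervisors. Under this assumption, no such procedure can guarantee any saving over centralization, even when a vanishing fraction of the events would do. Guarantees in terms of the number of events must therefore rely on additional structure of the specification.

  The reductions for monotone circuits and for actuators are polynomial, whereas those for communication and for sensors take time $n^{O(\log n)}$. We do not know whether the latter can be made polynomial. We also leave open the best exponent of the ratio in terms of the size of the instance.

\appendix
\section{Proof of Lemma~\ref{few}}
  Let $U=\{c\in\F_q^r\mid\langle c\rangle\subseteq X\}$. We first show that $|U|\le q^{r-1}$. Choose $c$ uniformly at random. The $q^d$ points $c_0+\sum_j\lambda_jc_j$, indexed by $\lambda\in\F_q^d$, are uniform in $V$. They are pairwise independent, since the vectors $(1,\lambda)$ and $(1,\lambda')$ are linearly independent for $\lambda\ne\lambda'$. The number of indices whose point lies outside $X$ thus has mean $\mu=q^{d-m}|V\setminus X|\ge q$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu\le1/q$, as claimed.

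  The rest follows the method of~\cite{GR08}. Let $\ell=\lfloor q^{1-1/r}\rfloor<q$. There are $(\ell+1)^r>q^{r-1}\ge|U|$ monomials in $r$ variables with all exponents at most $\ell$. Hence some nonzero polynomial $\Phi\in\F_q[Y_0,\ldots,Y_{r-1}]$ of degree at most $\ell$ in each variable vanishes on $U$.

  Suppose that $E(w)\subseteq X$. Then $\pi_y(w)\in U$ for all $y\in\F_q$, so the polynomial
  \[
    \Phi\bigl(f_w(T),f_w(T+1),\ldots,f_w(T+r-1)\bigr)
  \]
  has $q$ roots. Its degree is at most $r\ell n\le rnq^{1-1/r}<q$, because $q>(rn)^r$. It is therefore the zero polynomial.

  Since $q$ is prime, the Artin--Schreier polynomial $T^q-T-1$ is irreducible over $\F_q$. Let $\theta$ be a root of it in an extension field. Then $\theta^{q^j}=\theta+j$, and hence $f_w(\theta+j)=f_w(\theta)^{q^j}$ for all $j\ge0$. Substituting $T=\theta$ shows that $f_w(\theta)$ is a root of
  \[
    \Psi(Y)=\Phi\bigl(Y,Y^q,\ldots,Y^{q^{r-1}}\bigr).
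  \]
  All exponents in $\Phi$ are less than $q$. By uniqueness of the expansion in base $q$, different monomials of $\Phi$ give different powers of $Y$. Thus $\Psi$ is nonzero and has degree less than $q^r$.

  Finally, $\theta$ has degree $q>n$ over $\F_q$, so the map $w\mapsto f_w(\theta)$ is injective. Hence fewer than $q^r$ assignments $w$ satisfy $E(w)\subseteq X$.\qed

\end{document}
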